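# Guarded, Atomic-Head and Terminating: At What Price?

Claude

*Autonomous unpublished manuscript*

## Abstract

Both known atomic decompositions of existential rules lose something. The one-way decomposition keeps guardedness but may destroy chase termination, and the two-way decomposition keeps finite universal models but may destroy guardedness. We ask whether a normalisation can keep both, allowing it to add predicates and requiring only that it preserve conjunctive query entailment. Rules are constant-free throughout.

We exhibit linear rule sets with $O(n)$ atoms and arity seven on which the restricted chase always terminates, yet every atomic-head, weakly frontier-guarded normalisation with finite universal models needs a predicate of arity at least $2^n$. For a terminating set of three rules that is both warded and weakly guarded, no such normalisation exists at all. In contrast, every linear, guarded or frontier-guarded rule set with finite universal models has an atomic-head normalisation in the same class on which every restricted chase derivation is finite.

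## 1 Introduction

Existential rules extend Datalog with existential quantifiers in rule heads and are a standard formalism for querying data through an ontology. As query entailment is undecidable (Beeri and Vardi 1981), one works with restricted classes. Some restrictions ask for *guardedness*: the relevant variables of each rule must occur together in one body atom. Others ask for *termination* of the chase, the procedure that builds a universal model by applying rules. Results of both kinds are often proved for rules with *atomic heads*.

Carral et al. (2022) showed that this assumption affects termination, and compared two ways of enforcing it. The *one-way* decomposition replaces the head $H$ of a rule by a fresh atom $X$ and adds a rule from $X$ to each atom of $H$. It preserves guardedness and termination of the oblivious and semi-oblivious chase, but not the existence of finite universal models. Their *two-way* decomposition also adds $H\to X$. It preserves finite universal models and termination of the Datalog-first restricted chase.

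However, $H\to X$ is in general not guarded, even if the original rule is linear. This matters, because one of their reasons for normalising is to apply the termination tests for atomic-head linear rules (Leclère et al. 2019) and guarded rules (Gogacz, Marcinkowski and Pieris 2020). Can the two-way decomposition be improved so that it stays guarded?

Later work does not answer this. Gerlach et al. (2025) decide restricted chase termination for multi-head linear rules directly. Carral et al. (2025) prove that termination is $\Pi^1_1$-complete for arbitrary rules, which strengthens the obstacle to preserving termination *and* non-termination. That obstacle does not apply to normalisations that may gain termination. Neither do the results of Gottlob, Manna and Pieris (2020) on multi-head guarded rules, which concern a fixed signature. Bourgaux et al. (2021) express every decidable homomorphism-closed query with terminating rules, but these are neither guarded nor atomic-head. To our knowledge, no lower bound was known for normalisations that stay guarded and may add predicates.

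**Contributions.** We determine which of the usual guarded classes admit termination-preserving atomic-head normalisations (Table 1).

| Class | Normalisation within the class | Arity required |
|---|---|---|
| Linear, guarded, frontier-guarded | always exists (Theorem 16) | $2^{\Omega(n)}$ on some inputs of size $n$ (Theorem 12) |
| Warded, weakly guarded, weakly frontier-guarded | may not exist (Theorem 10) | no finite arity suffices |

*Table 1: Atomic-head normalisations of terminating rule sets. Each entry holds for the equivalent chase, and for both termination and sometimes-termination of the restricted and Datalog-first restricted chase.*

The negative results share one argument (Section 3). Guarded atomic-head rules cannot generate a square without also generating one of its diagonals. Our rule sets terminate by folding squares onto $N$ distinguished terms, in two ways, so that either diagonal links these terms. In a finite universal model, $N$ of them must then share an atom. The number $N$ grows with the data for warded rules (Section 4) and is exponential for linear rules (Section 5).

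The positive result (Section 6) turns the weakest of these termination properties into the strongest. Carral et al. (2022) left open whether atomic-head normalisation can improve restricted chase termination, and thought it unlikely. On frontier-guarded rule sets with finite universal models, it can. Our upper bound on the arity does not match the lower bound.

## 2 Preliminaries

**Rules and models.** Terms are constants or variables, and predicates have positive arity. A *factbase* is a finite set of atoms, and it is *ground* if it has no variables. A *Boolean conjunctive query* (BCQ) has the same form. Homomorphisms fix constants. A *rule* is a constant-free formula $\Gamma\to\exists\vec z.\,H$, whose *body* $\Gamma$ and *head* $H$ are non-empty conjunctions of atoms. Its *frontier* consists of the variables shared by $\Gamma$ and $H$. It is *atomic-head* if $H$ is one atom. Rule sets are finite.

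A *model* of a knowledge base (KB) $\langle\mathcal R,F\rangle$ is an atom set that satisfies $\mathcal R$ and to which $F$ maps. It is *universal* if it maps to every model. The KB *entails* a BCQ if the BCQ maps to every model.

**The chase.** A *trigger* on an atom set $I$ is a rule together with a homomorphism $\pi$ from its body to $I$. Applying it adds the image of the head, with fresh variables (*nulls*) for the existential variables. It is *active* if the restriction of $\pi$ to the frontier does not extend to a homomorphism from the head to $I$. A *restricted derivation* applies active triggers one at a time. It is *fair* if every active trigger eventually becomes inactive, in which case its result is a universal model.

We write $\mathcal R\in CT^{\mathbb R}_{\forall\forall}$ if every fair restricted derivation from every KB $\langle\mathcal R,F\rangle$ is finite. We write $\mathcal R\in CT^{\mathbb E}_{\forall\forall}$ if every such KB has a finite universal model. In that case the equivalent chase terminates, and the core chase computes such a model (Deutsch, Nash and Remmel 2008). The other classes in Table 1 lie in between (Carral et al. 2022):

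$$CT^{\mathbb R}_{\forall\forall}\subseteq CT^{\mathbb{DF}\text{-}\mathbb R}_{\forall\forall}\subseteq CT^{\mathbb{DF}\text{-}\mathbb R}_{\forall\exists}\subseteq CT^{\mathbb R}_{\forall\exists}\subseteq CT^{\mathbb E}_{\forall\forall}.$$

So it suffices to consider the two ends of this chain.

**Guarded classes.** A rule is *linear* if its body is one atom. It is *guarded* if some body atom contains all body variables, and *frontier-guarded* if some body atom contains the frontier.

The *affected* positions of a rule set form the least set with the following property. It contains every head position that holds an existential variable, or a variable that occurs in the body only at affected positions. A body variable is *harmful* if it occurs in the body only at affected positions. A rule set is:

- *weakly guarded* if each rule has a body atom containing all harmful variables (Calì, Gottlob and Kifer 2013);
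- *weakly frontier-guarded* (wfg) if each rule has a body atom containing all harmful frontier variables (Baget, Leclère, Mugnier and Salvat 2011);
- *warded* if, whenever a rule has harmful frontier variables, the latter atom can be chosen to share no harmful variable with the rest of the body (Arenas, Gottlob and Pieris 2014).

Every rule set in any of these classes is wfg.

**Normalisations.** We write $\Sigma$ for the set of predicates of $\mathcal R$, and $I|_\Sigma$ for the set of atoms of $I$ over $\Sigma$.

**Definition 1.** A rule set $\mathcal R'$ is a *normalisation* of $\mathcal R$ if, for every factbase $F$ over $\Sigma$, the KBs $\langle\mathcal R,F\rangle$ and $\langle\mathcal R',F\rangle$ entail the same BCQs over $\Sigma$.

Every conservative extension is a normalisation. We do not assume that $\mathcal R'$ is computable from $\mathcal R$.

**Lemma 2.** *Let $\mathcal R'$ be a normalisation of $\mathcal R$, let $F$ be a factbase over $\Sigma$, and let $U$ be a universal model of $\langle\mathcal R',F\rangle$. Then $U|_\Sigma$ is a model of $\langle\mathcal R,F\rangle$, and each of its finite subsets maps to every model of $\langle\mathcal R,F\rangle$.*

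*Proof.* A finite subset of $U|_\Sigma$ is a BCQ entailed by $\langle\mathcal R',F\rangle$, hence by $\langle\mathcal R,F\rangle$. Now let $\pi$ map the body of a rule of $\mathcal R$ to $U$. Rename the variables in the image of $\pi$ to fresh constants throughout $U$, so that this image becomes a ground factbase $G$. The corresponding instance of the head is entailed by $\langle\mathcal R,G\rangle$, hence by $\langle\mathcal R',G\rangle$. The renamed $U$ is a model of the latter KB, so it satisfies this instance. ∎

## 3 Squares and Their Diagonals

We use a chase in which any step can be repeated arbitrarily late.

**Definition 3.** Let $F$ be ground and let $C_0=F$. Obtain $C_{i+1}$ from $C_i$ by applying every trigger on $C_i$ with new nulls, even if it was applied in an earlier round. Let $\mathsf{Ch}(\mathcal R,F)=\bigcup_iC_i$. The *rank* of a null is the least $i$ such that it occurs in $C_i$, and constants have rank $0$. For atomic-head rules, the *birth atom* of a null is the atom produced by the application that creates it.

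By the usual induction on rounds, $\mathsf{Ch}(\mathcal R,F)$ is a universal model, and its nulls occur only at affected positions. The next lemma is the atomic-head case of the observation that wfg derivations are greedy (Baget, Mugnier, Rudolph and Thomazo 2011).

**Lemma 4.** *Let $\mathcal R'$ be atomic-head and wfg. If nulls $s$ and $t$ occur together in an atom of $\mathsf{Ch}(\mathcal R',F)$ and $\mathrm{rank}(t)\le\mathrm{rank}(s)$, then $t$ occurs in the birth atom of $s$.*

*Proof.* We use induction on the first round $i$ that produces the atom. If the application producing it creates $s$, it is the birth atom of $s$. Otherwise $\mathrm{rank}(t)\le\mathrm{rank}(s)<i$, so both nulls are images of frontier variables. These variables are harmful, so one body atom contains both. Its image lies in $C_{i-1}$, and the induction hypothesis applies. ∎

**Definition 5.** A *square rule* is a rule of the form

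$$B(x,u,\vec w)\to\exists x',u',\vec v.\ E(u,x')\wedge E(x',u')\wedge E(x,u')\wedge K\tag{1}$$

where $x,u,\vec w$ are distinct variables and $K$ is a conjunction of atoms. A *witness* of an atom $B(s,t,\vec a)$ in an atom set $I$ is the image of $(x',u')$ under a homomorphism from the head to $I$ that agrees with $(x,u,\vec w)\mapsto(s,t,\vec a)$.

The square is $x,u,x',u'$, and its diagonals are $\{x,x'\}$ and $\{u,u'\}$. For the rest of this section we fix:

- a rule set $\mathcal R$ with a distinguished square rule;
- an atomic-head wfg normalisation $\mathcal R'$ of $\mathcal R$;
- a ground factbase $F$ over $\Sigma$, and $C=\mathsf{Ch}(\mathcal R',F)$.

Two terms are *adjacent* if they occur together in an atom of $C$. We first show that $\mathcal R'$ has to commit to one diagonal.

**Lemma 6.** *At least one of the following holds.*

*(a) Every atom $B(s,t,\vec a)\in C$ in which $s$ is a null has a witness in $C$ whose first component is adjacent to $s$.*

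*(b) Every atom $B(t,s,\vec a)\in C$ in which $s$ is a null has a witness in $C$ whose second component is adjacent to $s$.*

*Proof.* Let $\beta$ be a $B$-atom whose arguments are distinct constants, and let $I=\mathsf{Ch}(\mathcal R',\{\beta\})$, with rounds $I_0,I_1,\dots$. By Lemma 2, $\beta$ has a witness $(y,z)$ in $I$.

We can replay the construction of $I$ from any $B$-atom $\gamma\in C_k$. That is, there is a map $h$ on terms with $h(\beta)=\gamma$ and $h(I_i)\subseteq C_{k+i}$ for all $i$, which sends nulls of rank $i$ to nulls of rank $k+i$. Indeed, a trigger on $I_i$ composed with $h$ is a trigger on $C_{k+i}$, which is applied in round $k+i+1$. We send the nulls created by the former to those created by the latter. In particular, $(h(y),h(z))$ is a witness of $\gamma$.

Suppose that $\mathrm{rank}(y)\le\mathrm{rank}(z)$. We prove (a), so let $\gamma=B(s,t,\vec a)$ with $s$ a null. If $y$ is a constant, it occurs in $\beta$, so $h(y)$ and $s$ both occur in $\gamma$. Otherwise $h(y)$ and $h(z)$ are nulls, and the rank of $h(z)$ is at least the ranks of $h(y)$ and $s$. As $C$ contains $E(s,h(z))$ and $E(h(y),h(z))$, Lemma 4 puts both $s$ and $h(y)$ in the birth atom of $h(z)$.

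Suppose that $\mathrm{rank}(z)<\mathrm{rank}(y)$. We prove (b), so let $\gamma=B(t,s,\vec a)$ with $s$ a null. If $z$ is a constant, then $h(z)$ and $s$ both occur in $\gamma$. Otherwise, the atoms $E(s,h(y))$ and $E(h(y),h(z))$ put both $s$ and $h(z)$ in the birth atom of $h(y)$. ∎

The following condition makes both diagonals expensive. It refers only to $\mathcal R$ and $F$.

**Definition 7.** Let $\varphi_1,\dots,\varphi_N$ be conjunctive queries over $\Sigma$, each with one free variable. Write $\mathsf{ans}_i(I)$ for the set of terms that satisfy $\varphi_i$ in $I$, and $\mathsf{ans}(I)$ for the union of these sets. The KB $\langle\mathcal R,F\rangle$ is *$N$-wide* if the queries can be chosen so that:

- **(W1)** There are a model $M$ of the KB and distinct variables $\ell_1,\dots,\ell_N$ with $\mathsf{ans}_i(M)=\{\ell_i\}$ for all $i$.
- **(W2)** In every model $I$ of the KB, $\mathsf{ans}(I)$ is non-empty. Moreover, for all $s\in\mathsf{ans}(I)$ and all $i$, there are atoms $B(s,t,\vec a)$ and $B(t,s,\vec a)$ in $I$ such that every witness of the former has its first component in $\mathsf{ans}_i(I)$, and every witness of the latter has its second component in $\mathsf{ans}_i(I)$.

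**Proposition 8.** *If $\langle\mathcal R,F\rangle$ is $N$-wide and $\langle\mathcal R',F\rangle$ has a finite universal model, then $\mathcal R'$ has a predicate of arity at least $N$.*

*Proof.* By Lemma 2, every finite subset of $C|_\Sigma$ maps to the model $M$ of (W1). Hence the sets $\mathsf{ans}_i(C)$ are pairwise disjoint and contain no constant. By the same lemma, (W2) holds for $C|_\Sigma$.

Map $C$ to the finite universal model and back. This gives an endomorphism of $C$ with a finite image. It has finitely many distinct powers, so one of them, $\eta$, is idempotent. The map $\eta$ sends each $\mathsf{ans}_i(C)$ into itself. Thus $Z=\eta(\mathsf{ans}(C))$ is a finite non-empty subset of $\mathsf{ans}(C)$, and $\eta$ fixes its elements.

Choose $s\in Z$ of maximal rank. For each $i$, (W2) and Lemma 6 give some $s_i\in\mathsf{ans}_i(C)$ adjacent to $s$. Then $\eta(s_i)$ is adjacent to $\eta(s)=s$ and belongs to $Z\cap\mathsf{ans}_i(C)$. By Lemma 4 and the choice of $s$, the birth atom of $s$ contains the $N$ distinct nulls $\eta(s_1),\dots,\eta(s_N)$. ∎

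## 4 No Normalisation for Warded and Weakly Guarded Rules

Let $\mathcal R_w$ consist of the following rules, the last of which is a square rule.

$$A(x,c,d)\wedge D(r)\to B(x,c,r,c,d)\wedge B(c,x,r,c,d)\wedge E(x,d)\tag{2}$$

$$\begin{aligned}B(x,u,r,c,d)\to\exists z.\ &E(c,z)\wedge E(z,d)\wedge E(d,z)\wedge{}\\&A(z,c,d)\wedge L(z,r)\wedge A(d,c,d)\wedge L(d,r)\end{aligned}\tag{3}$$

$$\begin{aligned}B(x,u,r,c,d)\to\exists x',u'.\ &E(u,x')\wedge E(x',u')\wedge E(x,u')\wedge{}\\&A(x',c,d)\wedge L(x',r)\wedge A(u',c,d)\wedge L(u',r)\end{aligned}\tag{4}$$

Each element of $A$ requests two squares for each label $r$ in $D$. Rule (3) supplies a neighbour $z$ of $c$ with that label, and both squares fold onto $z$ and $d$.

The affected positions are the first positions of $A$ and $L$, and the first two positions of $B$ and $E$. So $x$ is the only harmful variable of (2), and it does not occur in $D(r)$. The other two rules are linear. Hence $\mathcal R_w$ is warded and weakly guarded.

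The termination proof uses fairness in the manner of the emergency brake of Krötzsch, Marx and Rudolph (2019).

**Proposition 9.** $\mathcal R_w\in CT^{\mathbb R}_{\forall\forall}$.

*Proof.* Consider a fair restricted derivation from a factbase $F$. Unaffected positions only hold terms of $F$, so finitely many triples $(r,c,d)$ occur as the last three arguments of $B$-atoms. These arguments form the frontier of (3). By fairness, there is a step $k$ after which the head of (3) is satisfied for all these triples. In particular, (3) is applied finitely often.

A $B$-atom outside $F$ has the form $B(x,c,r,c,d)$ or $B(c,x,r,c,d)$, and $E(x,d)$ is present as soon as it is. Let $z$ satisfy the head of (3) for $(r,c,d)$ at step $k$. From then on, the first form has the witness $(z,d)$ and the second has the witness $(d,z)$. So after step $k$, rule (4) is applied only to atoms of $F$, at most once to each. Finitely many nulls are created, and the derivation is finite. ∎

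**Theorem 10.** *No atomic-head wfg normalisation of $\mathcal R_w$ is in $CT^{\mathbb E}_{\forall\forall}$.*

*Proof.* Let $F_N=\{A(d,c,d),D(1),\dots,D(N)\}$, where $c,d,1,\dots,N$ are now distinct constants. We show that $\langle\mathcal R_w,F_N\rangle$ is $N$-wide, using the queries

$$\varphi_i(t)=E(c,t)\wedge A(t,c,d)\wedge L(t,i).$$

For (W1), take distinct variables $\ell_1,\dots,\ell_N$. Let $M$ extend $F_N$ with the following atoms, for all $i\le N$ and $v\in\{d,\ell_1,\dots,\ell_N\}$:

$$\begin{gathered}A(v,c,d),\quad B(v,c,i,c,d),\quad B(c,v,i,c,d),\quad E(v,d),\\E(c,\ell_i),\quad E(d,\ell_i),\quad L(\ell_i,i),\quad L(d,i).\end{gathered}$$

Rule (2) is satisfied, and so is (3), with $z=\ell_i$. The two kinds of $B$-atoms have the witnesses $(\ell_i,d)$ and $(d,\ell_i)$, respectively. So $M$ is a model, and $\mathsf{ans}_i(M)=\{\ell_i\}$.

For (W2), let $I$ be any model. Rules (2) and (3) give an answer to $\varphi_1$. If $s\in\mathsf{ans}(I)$, then $A(s,c,d)\in I$, so $I$ contains $B(s,c,i,c,d)$ and $B(c,s,i,c,d)$ for every $i$. By the head of (4), the first component of any witness of the former satisfies $\varphi_i$. So does the second component of any witness of the latter.

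Now let $\mathcal R'$ be an atomic-head wfg normalisation, and choose $N$ larger than all its arities. By Proposition 8, $\langle\mathcal R',F_N\rangle$ has no finite universal model. ∎

## 5 An Exponential Lower Bound for Linear Rules

A linear rule cannot pair an element with every label in the data. Instead, each element will grow its own binary tree of depth $n$, whose branches spell the labels.

Fix $n\ge1$ and let $\vec p=c,d,e_0,e_1$. For $\vec y=y_1,\dots,y_n$, write

$$\mathsf{Path}(t,\vec y)\quad\text{for}\quad S(t_0,y_1,t_1)\wedge\dots\wedge S(t_{n-1},y_n,t),$$

where $t_0,\dots,t_{n-1}$ are existentially quantified and new in each occurrence. Let $\mathcal R_n$ consist of the following rules, for $0\le i<n$ and $j\in\{0,1\}$.

$$A_i(x,r,\vec p)\to\exists r'.\ S(r,e_j,r')\wedge A_{i+1}(x,r',\vec p)\tag{5}$$

$$A_n(x,r,\vec p)\to B(x,c,r,\vec p)\wedge B(c,x,r,\vec p)\wedge E(x,d)\tag{6}$$

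$$A_0(x,r,\vec p)\to A_0(d,d,\vec p)\wedge S(d,e_0,d)\wedge S(d,e_1,d)\tag{7}$$

$$A_n(d,r,\vec p)\to A_0(r,r,\vec p)\wedge E(c,r)\wedge E(r,d)\wedge E(d,r)\tag{8}$$

$$\begin{aligned}B(x,u,r,\vec p)\to\exists x',u',\vec y.\ &E(u,x')\wedge E(x',u')\wedge E(x,u')\wedge{}\\&A_0(x',x',\vec p)\wedge A_0(u',u',\vec p)\wedge{}\\&\mathsf{Path}(r,\vec y)\wedge\mathsf{Path}(x',\vec y)\wedge\mathsf{Path}(u',\vec y)\end{aligned}\tag{9}$$

These rules are linear, have $O(n)$ atoms in total, and use predicates of arity at most seven. Rule (9) is a square rule. The variable $d$ occurs twice in the body of (8), so only the leaves of the tree of $d$ become neighbours of $c$ through this rule.

**Proposition 11.** $\mathcal R_n\in CT^{\mathbb R}_{\forall\forall}$.

*Proof.* Consider a fair restricted derivation from a factbase $F$, with result $J$. Call the last four arguments of an $A_i$- or $B$-atom its *parameters*. Every rule copies them unchanged, so finitely many parameter tuples occur.

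Say that an atom *spawns* itself and all atoms obtained from it by a chain of applications of (5) and (6) in the derivation. Such chains have length at most $n+1$, and each trigger is applied at most once. So every atom spawns finitely many atoms. Every $A_i$- or $B$-atom is spawned by an atom of $F$ or by an $A_0$-atom. It therefore suffices to show that $J$ has finitely many $A_0$-atoms. Those outside $F$ have the form $A_0(t,t,\vec p)$ and come from (7), (8) or (9).

Rule (7) produces at most one $A_0$-atom per parameter tuple. Rule (5) keeps the first argument, so an atom matching the body of (8) is spawned by an atom of $F$ or by $A_0(d,d,\vec p)$. Hence (8) is applied finitely often.

It remains to treat (9). Let $\vec p=c,d,e_0,e_1$ be the parameters of an $A_0$-atom of $J$. As $J$ is a model, it contains the head of (7). By (5) and (8), for each $\lambda\in\{e_0,e_1\}^n$ there is a term $\ell_\lambda$ such that $J$ satisfies

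$$\mathsf{Path}(\ell_\lambda,\lambda)\wedge A_0(\ell_\lambda,\ell_\lambda,\vec p)\wedge E(c,\ell_\lambda)\wedge E(\ell_\lambda,d)\wedge E(d,\ell_\lambda).$$

Over all $\vec p$ and $\lambda$, this involves finitely many atoms. They are all present from some step $k$ on.

A $B$-atom spawned by an $A_0$-atom has the form $B(x,c,r,\vec p)$ or $B(c,x,r,\vec p)$. When it is produced, $E(x,d)$ holds, and so does $\mathsf{Path}(r,\lambda)$ for some $\lambda\in\{e_0,e_1\}^n$. From step $k$ on, it has the witness $(\ell_\lambda,d)$ or $(d,\ell_\lambda)$, respectively, with $\vec y\mapsto\lambda$. Here $\mathsf{Path}(d,\lambda)$ holds because of the loops at $d$. So after step $k$, rule (9) is applied only to the finitely many atoms spawned by $F$. ∎

**Theorem 12.** *Every atomic-head wfg normalisation of $\mathcal R_n$ in $CT^{\mathbb E}_{\forall\forall}$ has a predicate of arity at least $2^n$.*

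*Proof.* Let $F=\{A_0(d,d,\vec p)\}$, where $\vec p=c,d,e_0,e_1$ are now distinct constants, and let $\Lambda=\{e_0,e_1\}^n$. By Proposition 8, it suffices to show that $\langle\mathcal R_n,F\rangle$ is $2^n$-wide. For $\lambda\in\Lambda$, let $\varphi_\lambda(t)$ be

$$\begin{aligned}\exists x,u,r,\vec y.\ &E(c,t)\wedge A_0(t,t,\vec p)\wedge B(x,u,r,\vec p)\wedge{}\\&\mathsf{Path}(r,\lambda)\wedge\mathsf{Path}(r,\vec y)\wedge\mathsf{Path}(t,\vec y).\end{aligned}$$

For (W1), take distinct variables $\ell_\lambda$ and let $W=\{d\}\cup\{\ell_\lambda\mid\lambda\in\Lambda\}$. For $v\in W$ and a word $w$ over $\{e_0,e_1\}$ of length at most $n$, define a term $v{\cdot}w$ as follows. Put $v{\cdot}\varepsilon=v$ and $d{\cdot}\lambda=\ell_\lambda$, and use a new variable in every other case. Let $M$ consist of these atoms, for all such $v$ and $w$, all $\lambda\in\Lambda$ and $j\in\{0,1\}$:

- $A_{|w|}(v,v{\cdot}w,\vec p)$, and $S(v{\cdot}w,e_j,v{\cdot}we_j)$ if $|w|<n$;
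- $B(v,c,v{\cdot}\lambda,\vec p)$ and $B(c,v,v{\cdot}\lambda,\vec p)$;
- $S(d,e_j,d)$, $E(v,d)$, $E(c,\ell_\lambda)$ and $E(d,\ell_\lambda)$.

Then $M$ contains $F$ and satisfies (5)–(8). The two kinds of $B$-atoms have the witnesses $(\ell_\lambda,d)$ and $(d,\ell_\lambda)$, respectively, so $M$ is a model.

For non-empty $w$, the term $v{\cdot}w$ is the last argument of exactly one $S$-atom. Hence, for $\mu\in\Lambda$, $\mathsf{Path}(v{\cdot}\mu,\vec y)$ holds in $M$ only for $\vec y=\mu$. In any match of $\varphi_\lambda$, the $B$-atom forces $r=v{\cdot}\mu$ for some $v$ and $\mu$, so $\vec y=\mu=\lambda$. The atom $E(c,t)$ forces $t=\ell_\nu=d{\cdot}\nu$ for some $\nu$, so $\nu=\lambda$. Since $\ell_\lambda$ does satisfy $\varphi_\lambda$, we get $\mathsf{ans}_\lambda(M)=\{\ell_\lambda\}$.

For (W2), let $I$ be any model, let $A_0(s,s,\vec p)\in I$, and let $\lambda\in\Lambda$. By (5) and (6), there is a term $r$ with $\mathsf{Path}(r,\lambda)$ such that $I$ contains $B(s,c,r,\vec p)$ and $B(c,s,r,\vec p)$. By the head of (9), the first component of any witness of the former satisfies $\varphi_\lambda$. So does the second component of any witness of the latter. This applies to every $s\in\mathsf{ans}(I)$. It also applies to $s=d$, which shows that $\mathsf{ans}(I)$ is non-empty. ∎

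Together with Proposition 11, this gives the following.

**Corollary 13.** *No normalisation procedure with polynomial-size output maps all linear rule sets to atomic-head wfg rule sets and preserves membership in any one of the five termination classes of Section 2.*

## 6 Normalisation for Frontier-Guarded Rules

We now show that Theorem 10 does not extend to frontier-guarded rules. Let $\mathcal R\in CT^{\mathbb E}_{\forall\forall}$ be frontier-guarded. In each rule, fix a *guard*, that is, a body atom containing the frontier. If $\mathcal R$ is guarded, choose one that contains all body variables.

We first cover every KB with copies of finitely many finite models. This is a type argument of the kind commonly used for guarded rules (Calì, Gottlob and Kifer 2013; Hernich 2012). A *copy* is obtained by an injective renaming of terms.

**Lemma 14.** *One can compute a finite set $\mathcal V$ of finite models of $\mathcal R$ with the following property. For every ground factbase $F$ over $\Sigma$, there are copies $V_b$ of members of $\mathcal V$, one for each $b\in F$, whose union $M$ satisfies:*

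1. *$F\subseteq M$, and $M$ maps to every model of $\langle\mathcal R,F\rangle$.*
2. *If $\pi$ maps the body of a rule of $\mathcal R$ to $M$ and its guard to $V_b$, then some homomorphism from the body to $V_b$ agrees with $\pi$ on the guard.*

*Proof.* Let $m$ be the largest number of atoms in a rule body. A *context* of a ground atom $b$ is the union of $\{b\}$ with variable-disjoint BCQs over $\Sigma$, no two of them equal up to renaming variables, each having at most $m$ atoms and using only constants of $b$. Up to renaming, there are finitely many contexts. For each of them, compute a finite universal model with the core chase. These models form $\mathcal V$.

Let $C=\mathsf{Ch}(\mathcal R,F)$. For $b\in F$, let $F_b$ be the context of $b$ made of all such BCQs that map to $C$. Let $V_b$ be the corresponding universal model of $\langle\mathcal R,F_b\rangle$, with variables not used in any other $V_{b'}$. It contains $b$, and its only constants are those of $b$. It maps to $C$, because $C$ is a model of $\langle\mathcal R,F_b\rangle$. This proves item 1.

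For item 2, let $Q$ be the set of atoms in the image of $\pi$ that are not in $V_b$. Any term shared by $Q$ and $V_b$ is a constant of $b$. Replace the constants of $Q$ that are not in $b$ by distinct new variables. The result has at most $m$ atoms and maps to $M$, hence to $C$. Up to renaming, it is therefore part of $F_b$, so it maps to $V_b$. We obtain a map on terms that sends $Q$ into $V_b$ and fixes the constants of $b$. Extend it by the identity on the terms of $V_b$ and compose it with $\pi$. ∎

The normalisation will create all the nulls that an atom may ever need in a single step. To name them, we borrow the idea behind free algebras.

A *$k$-ary operation* is a family $g=(g^V)_{V\in\mathcal V}$, where $g^V$ maps $k$-tuples of terms of $V$ to terms of $V$. The set $O_k$ of all $k$-ary operations is finite. Projections are operations, and operations can be composed.

Consider a rule $\rho\in\mathcal R$ with guard $P(t_1,\dots,t_k)$. Each $V\in\mathcal V$ satisfies $\rho$, and the guard contains the frontier. We can therefore choose an operation $f_{\rho,z}\in O_k$ for each existential variable $z$ so that the following holds. Whenever $\pi$ maps the body of $\rho$ to $V$, its extension by $z\mapsto f^V_{\rho,z}(\pi(\vec t\,))$ maps the head to $V$.

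**Definition 15.** For each $k$-ary $P\in\Sigma$, let $X_P$ be a fresh predicate of arity $k+|O_k|$, and let $\vec w=(w_g)_{g\in O_k}$ be a list of new variables. The rule set $\mathcal R^*$ contains

$$P(\vec x)\to\exists\vec w.\ X_P(\vec x,\vec w)\tag{10}$$

$$X_P(\vec x,\vec w)\to P(\vec x)\tag{11}$$

For each $\rho\in\mathcal R$ with guard $P(\vec t\,)$ and remaining body atoms $\Gamma$, and each head atom $P'(s_1,\dots,s_l)$ of $\rho$, it also contains

$$X_P(\vec t,\vec w)\wedge\Gamma\to X_{P'}\big(s'_1,\dots,s'_l,\ (w_{g\circ(\sigma_1,\dots,\sigma_l)})_{g\in O_l}\big).\tag{12}$$

If $s_j$ is a frontier variable, then $s'_j=s_j$, and $\sigma_j\in O_k$ is the projection on the first position of $\vec t$ that holds $s_j$. If $s_j$ is existential, then $\sigma_j=f_{\rho,s_j}$ and $s'_j=w_{\sigma_j}$.

In an atom $X_P(\vec x,\vec w)$, the argument $w_g$ stands for the value of $g$ at $\vec x$.

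**Theorem 16.** *Let $\mathcal R\in CT^{\mathbb E}_{\forall\forall}$ be frontier-guarded. Then $\mathcal R^*$ is an atomic-head frontier-guarded normalisation of $\mathcal R$, computable from $\mathcal R$. It is guarded if $\mathcal R$ is, and linear if $\mathcal R$ is. Every restricted derivation with $\mathcal R^*$, fair or not, is finite, even if its initial factbase uses the fresh predicates.*

*Proof.* The syntactic claims are immediate, with $X_P(\vec t,\vec w)$ as the guard of (12). Computability follows from Lemma 14.

*Termination.* Consider a restricted derivation from a factbase $F$. An atom $P(\vec a)\notin F$ with $P\in\Sigma$ can only be produced by (11), from an atom $X_P(\vec a,\vec o)$. The trigger of (10) on it is therefore never active. So (10) is applied at most $|F|$ times. The other rules create no nulls, and the derivation is finite.

*Completeness.* We show that every model of $\mathcal R^*$ satisfies each $\rho\in\mathcal R$. Let $\pi$ map the body of $\rho$ to such a model. By (10), the model contains an atom $X_P(\pi(\vec t\,),\vec o)$. By (12) and (11), it contains the image of every head atom of $\rho$ under $\pi$ extended by $z\mapsto o_{f_{\rho,z}}$.

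*Soundness.* Let $F$ be a factbase over $\Sigma$, and let $Q$ be a BCQ over $\Sigma$ entailed by $\langle\mathcal R^*,F\rangle$. Replacing the variables of $F$ by fresh constants does not affect the entailment of $Q$ under either rule set, so assume that $F$ is ground. Take $M=\bigcup_bV_b$ from Lemma 14, and evaluate operations in $V_b$ through its renaming from $\mathcal V$. Let

$$M^*=M\cup\big\{X_P\big(\vec a,(g^{V_b}(\vec a))_g\big)\ \big|\ b\in F,\ P(\vec a)\in V_b\big\}.$$

This set contains $F$ and satisfies (10) and (11).

Let $\pi$ map the body of a rule (12) to $M^*$. Put $\vec a=\pi(\vec t\,)$ and $\vec a'=\pi(s'_1,\dots,s'_l)$. For some $b$, we have $P(\vec a)\in V_b$ and $\pi(w_g)=g^{V_b}(\vec a)$ for all $g$. In particular, $a'_j=\sigma_j^{V_b}(\vec a)$ for every $j$. By item 2 of Lemma 14, the body of $\rho$ maps to $V_b$ with $\vec t\mapsto\vec a$. The choice of the operations $f_{\rho,z}$ then gives $P'(\vec a')\in V_b$. Moreover,

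$$\pi(w_{g\circ(\sigma_1,\dots,\sigma_l)})=g^{V_b}(\vec a')\quad\text{for all }g\in O_l.$$

So $\pi$ maps the head of (12) to $M^*$.

Thus $M^*$ is a model of $\langle\mathcal R^*,F\rangle$, and $Q$ maps to $M^*|_\Sigma=M$. By item 1 of Lemma 14, $\langle\mathcal R,F\rangle$ entails $Q$. ∎

The hypothesis on $\mathcal R$ cannot be weakened. By Lemma 2, a finite universal model for a normalisation restricts to one for the original rules. Hence:

**Corollary 17.** *A frontier-guarded rule set has an atomic-head normalisation in $CT^{\mathbb R}_{\forall\forall}$ if and only if it is in $CT^{\mathbb E}_{\forall\forall}$.*

## 7 Conclusion

The two-way decomposition cannot be made guarded at polynomial cost. Keeping finite universal models within the guarded classes requires exponential arity already for linear rules of arity seven, and it is impossible for warded and weakly guarded rules. For linear, guarded and frontier-guarded rules it is possible, and it can make the restricted chase terminate under every order of rule applications.

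Two limits remain. The algorithm of Theorem 16 is only guaranteed to halt on rule sets with finite universal models. Its output is also far larger than Theorem 12 requires, and we leave open whether singly exponential arity always suffices.
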